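# Very Sparse Random Projections: A Short Proof of the Rate of Normal Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Very sparse random projections reduce data from $D$ dimensions to $k$ using a random matrix in which only about a fraction $1/s$ of the entries are nonzero. Li, Hastie and Church showed that the projection of a vector $u$ is still nearly normal: the distribution function of each standardized coordinate is within $0.8\sqrt{s}\sum_j|u_j|^3/\|u\|^3$ of the standard normal one. Their proof cites the Berry–Esseen theorem with Shiganov's numerically obtained constant.

We prove the bound from first principles, with the same constant, for all $u$ and all $s\ge1$. The proof has three short lemmas and ends with a series summed in closed form. It assumes no central limit theorem and needs no computer.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]

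**General Terms:** Theory

**Keywords:** Random projections, Berry–Esseen inequality, Characteristic functions

## 1. INTRODUCTION

Random projections are a standard way to compare high-dimensional vectors cheaply. Given a random matrix $\mathbf R\in\mathbb R^{D\times k}$, a data point $u\in\mathbb R^D$ is replaced by
$$v=\frac1{\sqrt k}\mathbf R^{\mathrm T}u\in\mathbb R^k .$$
If the entries $r_{ji}$ of $\mathbf R$ are i.i.d. standard normal, then $v$ is exactly normal, and estimators of distances and angles are easy to analyze.

### 1.1 Sparse and Very Sparse Projections

A cheaper choice is to take i.i.d. entries with
$$\Pr(r_{ji}=\sqrt s)=\Pr(r_{ji}=-\sqrt s)=\frac1{2s},\qquad \Pr(r_{ji}=0)=1-\frac1s. \tag{1}$$
Achlioptas [1] treated $s=1$ and $s=3$. Li, Hastie and Church [7] allowed any $s=o(D)$.

Their results are stated as lemmas. We take the main theorem to be [7, Lemma 4], which asserts that $v$ is asymptotically normal, with the rate
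$$\sup_y\left|\Pr\left(\frac{v_i}{\sqrt{m/k}}\le y\right)-\Phi(y)\right|\le0.8\sqrt s\,\frac{\sum_{j=1}^D|u_j|^3}{m^{3/2}}. \tag{2}$$
Here $m=\|u\|^2>0$ and $\Phi$ is the standard normal distribution function.

### 1.2 Where the Difficulty Lies

In [7], inequality (2) is obtained by substituting $\mathrm E|r_{ji}|^3=\sqrt s$ into the Berry–Esseen theorem with the constant of [11]. Nearly all the work is therefore in the citation. Our aim is to simplify the complete argument, including that part.

## 2. CONVENTIONAL PROOFS

Let $X_1,\dots,X_D$ be independent with mean zero, variances $\sigma_j^2$ summing to one, and $\beta_j=\mathrm E|X_j|^3<\infty$. Throughout, we write
$$S=\sum_jX_j,\qquad L=\sum_j\beta_j,\qquad f(t)=\mathrm Ee^{\mathrm itS},\qquad \Delta=\sup_y|\Pr(S\le y)-\Phi(y)|.$$
The Berry–Esseen theorem says that $\Delta\le CL$ for an absolute constant $C$. To deduce (2), one needs $C\le0.8$.

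### 2.1 Short Proofs

The standard short proofs do not reach this constant. Feller [4, Section XVI.5] obtains $C=6$ by Fourier analysis, and Chen and Shao [3] obtain $4.1$ by Stein's method. Vershynin's recent account [15] of both methods leaves $C$ unspecified.

### 2.2 Proofs with Small Constants

Constants below $0.8$ include $0.7975$ by van Beek [14], $0.7915$ by Shiganov [11], $0.5606$ by Tyurin [12] and $0.5583$ by Shevtsova [10]. All the proofs of such constants that we know of finish with numerical evaluation and optimization of bounds that depend on $L$.

The closest work to ours is [12], and we follow the same general route. It has two ingredients.

The first is Prawitz's smoothing inequality [8]. Its kernel corresponds to Beurling's majorant of a step function; see Vaaler [13].

The second is a bound on the derivative of $f(t)e^{t^2/2}$. This combines a modulus estimate going back to Prawitz [9] with the sharp zero-bias inequality of Tyurin [12] and Goldstein [5]. In [12], the zero-bias inequality is proved by reduction to three-point distributions and a case analysis.

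## 3. OUR CONTRIBUTIONS

We simplify this route in three places.

- **One series replaces the numerical stage.** We bound Prawitz's kernel by a cotangent, and use the single cutoff $T=12/(5L)$. The resulting integral is bounded by $L$ times an explicit constant. There is no splitting into ranges of $t$ or of $L$. This is the main new step.
- **One integration by parts replaces the zero-bias inequality.** Lemma 3 is a rounded form of an estimate in [12, Theorem 5], and only its proof is shortened here. Integrating between two independent copies is a device from Goldstein and Reinert [6].
- **The smoothing inequality is verified directly.** The majorant is Beurling's. The two properties we need follow from one trigonometric identity.

The argument proves $\Delta\le0.8L$ for arbitrary summands. It does not improve the best known constant.

For completeness we also derive the variance formulas and the joint limit, so that Lemmas 1–6 of [7] are all covered. Lemma 7 of [7] is a separate likelihood calculation within the limiting normal model, and we do not revisit it.

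## 4. MAIN RESULTS

We state the results here and prove them in Appendix A. Probabilities involving projections refer to $\mathbf R$, with the data held fixed. For two data points $u_1,u_2$ with projections $v_1,v_2$, put
$$m_1=\|u_1\|^2,\qquad m_2=\|u_2\|^2,\qquad a=u_1^{\mathrm T}u_2,\qquad \Sigma=\frac1k\begin{bmatrix}m_1&a\\a&m_2\end{bmatrix}.$$

### 4.1 Moments

**LEMMA 1.** *We have $\mathrm E(v_1^{\mathrm T}v_2)=a$ and*
$$\mathrm{Var}(v_1^{\mathrm T}v_2)=\frac1k\Big(m_1m_2+a^2+(s-3)\sum_ju_{1,j}^2u_{2,j}^2\Big).$$

Taking both vectors equal to $u_1$, or both equal to $u_1-u_2$, gives the formulas for squared norms and squared distances. For i.i.d. data coordinates with finite fourth moments, the strong law shows that the last term is $O(sD)$, while $m_1m_2$ has order $D^2$. The last term is thus negligible when $s=o(D)$.

### 4.2 The Rate of Convergence

We use the notation of Section 2 and the weight
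$$w(x)=\frac2\pi\cot\frac{\pi x}2,\qquad 0<x<1.$$
The next lemma reduces the problem to characteristic functions.

**LEMMA 2.** *For every $T>0$,*
$$\Delta\le\frac1T\left(\sqrt{\frac\pi2}+\int_0^Tw(t/T)\,\big|f(t)-e^{-t^2/2}\big|\,dt\right).$$

A single estimate controls the difference at all frequencies.

**LEMMA 3.** *For every $t\ge0$,*
$$\big|f(t)-e^{-t^2/2}\big|\le\frac43\,e^{-t^2/2}\big(e^{Lt^3/5}-1\big).$$

When the last factor is expanded in powers, each term meets one of the following bounds.

**LEMMA 4.** *For $0<x<1$ and integers $\ell\ge2$,*
$$x\,w(x)\le\frac4{\pi^2},\qquad x^\ell w(x)\le\frac1{e\ell}.$$

Only Gaussian moments remain, and summing them gives the theorem.

**THEOREM 1.** *We have $\Delta\le C_*L$, where*
$$C_*=\frac5{12}\sqrt{\frac\pi2}\left[1+\frac43\left(\frac2e\log\frac53+\frac{12}{25}\Big(\frac4{\pi^2}-\frac1e\Big)\right)\right]<0.8 .$$
*In particular, (2) holds for every $D$, every $s\ge1$ and every nonzero $u\in\mathbb R^D$.*

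For any other entry distribution with mean zero and variance one, the theorem gives (2) with $\mathrm E|r_{ji}|^3$ in place of $\sqrt s$.

For i.i.d. data coordinates with finite third moment, the strong law shows that the right side of (2) is almost surely asymptotic to
$$0.8\sqrt{\frac sD}\;\frac{\mathrm E|u_j|^3}{(\mathrm Eu_j^2)^{3/2}}.$$
For $s=\sqrt D$, this is the rate $O(D^{-1/4})$ of [7].

### 4.3 Asymptotic Distributions

Now fix $k$, and let $u$ and $s$ depend on $D$. We write $\Rightarrow$ for convergence in distribution as $D\to\infty$.

**COROLLARY 1.** *Suppose that, for every $\epsilon>0$,*
$$\lambda_D(\epsilon):=\frac1m\sum_{j:\ su_j^2>\epsilon^2m}u_j^2\ \to\ 0. \tag{3}$$
*Then*
$$\frac{v_i}{\sqrt{m/k}}\Rightarrow N(0,1),\qquad \frac{\|v\|^2}{m/k}\Rightarrow\chi^2_k .$$
*Condition (3) holds almost surely if $s=o(D)$ and the $u_j$ form an i.i.d. sequence with $0<\mathrm Eu_j^2<\infty$.*

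Theorem 1 and Corollary 1 give [7, Lemma 4] with $u=u_1$, and [7, Lemma 5] with $u=u_1-u_2$. The joint limit [7, Lemma 6] follows as well.

**COROLLARY 2.** *Let $s=o(D)$. Let the pairs $U_j=(u_{1,j},u_{2,j})^{\mathrm T}$ form an i.i.d. sequence with $\Gamma=\mathrm E(U_jU_j^{\mathrm T})$ finite and nonsingular. Then, for almost every data sequence,*
$$\Sigma^{-1/2}\begin{bmatrix}v_{1,i}\\v_{2,i}\end{bmatrix}\Rightarrow N(0,I_2),\qquad \Pr(\operatorname{sign}v_{1,i}=\operatorname{sign}v_{2,i})\to1-\frac\theta\pi,$$
*where $\theta=\lim\cos^{-1}(a/\sqrt{m_1m_2})$.*

## 5. HEAVY-TAILED DATA

The standing assumption in [7] is a finite fourth moment. Appendix B of that paper notes that asymptotic normality needs only
$$s^{\delta/2}\,\frac{\sum_j|u_j|^{2+\delta}}{m^{1+\delta/2}}\to0\quad\text{for some }\delta>0 .$$
Corollary 1 includes this case, because $\lambda_D(\epsilon)$ is at most $\epsilon^{-\delta}$ times the displayed quantity. Indeed, (3) is Lindeberg's condition for the entries (1). The simpler proof therefore loses nothing for heavy-tailed data.

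## 6. CONCLUSION

The normal approximation for very sparse random projections, including its constant $0.8$, has a short proof that can be checked by hand. The key point is that the smoothing weight vanishes at the cutoff. This gains a factor of order $1/\ell$ in the $\ell$th term of an exponential series, which is enough to reach $0.8$ without numerical optimization.

## APPENDIX

## A. PROOFS

Section A.2 is the entire proof of (2). Beyond routine calculus, it uses the Riemann–Lebesgue lemma, the partial fraction expansion of the tangent, and
$$\int_0^\infty\frac{\sin x}x\,dx=\int_0^\infty\frac{\sin^2x}{x^2}\,dx=\frac\pi2 .$$

### A.1 Moments

**PROOF OF LEMMA 1.** Let $r$ be a column of $\mathbf R$. Independence and $\mathrm Er_j^4=s$ give $\mathrm E(r_jr_l)=\delta_{jl}$ and
$$\mathrm E(r_jr_lr_pr_q)=\delta_{jl}\delta_{pq}+\delta_{jp}\delta_{lq}+\delta_{jq}\delta_{lp}+(s-3)\mathbf 1\{j=l=p=q\}.$$
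Hence $(r^{\mathrm T}u_1)(r^{\mathrm T}u_2)$ has mean $a$ and second moment $m_1m_2+2a^2+(s-3)\sum_ju_{1,j}^2u_{2,j}^2$. The inner product $v_1^{\mathrm T}v_2$ is the average of $k$ independent copies of this variable. □

### A.2 The Rate of Convergence

**PROOF OF LEMMA 2.** For $0<x<1$ and real $z$, define
$$K(x)=\frac{(1-x)e^{\mathrm i\pi x}}{\sin\pi x}+\frac1\pi,\qquad H(z)=\frac12+\int_0^1\operatorname{Im}\big(K(x)e^{2\pi\mathrm izx}\big)\,dx .$$
Direct integration shows that $K(x)e^{-\mathrm i\pi x}\sin\pi x=\int_x^1(1-e^{-2\pi\mathrm i\xi})\,d\xi$. Therefore
$$|K(x)|\le\frac1{\sin\pi x}\int_x^12\sin\pi\xi\,d\xi=\frac{2(1+\cos\pi x)}{\pi\sin\pi x}=w(x). \tag{4}$$

*The function $H$ majorizes a step.* The difference $K(x)-1/(\pi x)$ is bounded on $(0,1)$. So the integrand defining $H$ is $O(1+|z|)$ uniformly in $x$, and $H$ is continuous. The Riemann–Lebesgue lemma and the sine integral give $H(-\infty)=0$ and $H(+\infty)=1$.

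Written out,
$$H(z)=\frac12+\int_0^1(1-x)\frac{\sin((2z+1)\pi x)}{\sin\pi x}\,dx+\frac{\sin^2\pi z}{\pi^2z}.$$
Put
$$Q(z)=2\int_0^1(1-x)\cos(2\pi zx)\,dx=\frac{\sin^2\pi z}{\pi^2z^2}.$$
For noninteger $z$, the identity $\sin((2z+1)\pi x)-\sin((2z-1)\pi x)=2\cos(2\pi zx)\sin\pi x$ gives both
$$H(z)+H(-z)=1+Q(z) \tag{5}$$
and
$$H(z)-H(z-1)=Q(z)+\frac{\sin^2\pi z}{\pi^2}\Big(\frac1z-\frac1{z-1}\Big)=\frac{Q(z)}{1-z}. \tag{6}$$
If $z<0$, then (6) gives $H(z)\ge H(z-1)\ge\cdots\to0$. If $z>0$, it gives $H(z)\ge H(z+1)\ge\cdots\to1$. By continuity and (5),
$$H\ge\mathbf 1_{[0,\infty)},\qquad \int_{\mathbb R}\big(H-\mathbf 1_{[0,\infty)}\big)=\int_0^\infty Q=\frac12. \tag{7}$$

*Comparison with the normal.* Let $Z\sim N(0,1)$. The density of $T(y-Z)/(2\pi)$ is at most $\sqrt{2\pi}/T$. Thus (7) yields
$$\Pr(S\le y)\le\mathrm EH\Big(\frac{T(y-S)}{2\pi}\Big),\qquad \mathrm EH\Big(\frac{T(y-Z)}{2\pi}\Big)\le\Phi(y)+\frac1T\sqrt{\frac\pi2}.$$
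Since $S$ and $Z$ are integrable, Fubini's theorem shows that the first expectation minus the second equals
$$\int_0^1\operatorname{Im}\Big(K(x)e^{\mathrm iTxy}\big(\overline{f(Tx)}-e^{-T^2x^2/2}\big)\Big)dx .$$
Applying (4) and substituting $t=Tx$ bounds $\Pr(S\le y)-\Phi(y)$ as claimed. The same argument for $-S$ and $-y$ gives the same bound for $\Phi(y)-\Pr(S<y)$, and hence for $\Phi(y)-\Pr(S\le y)$. □

**PROOF OF LEMMA 3.** We first check the elementary inequality
$$\cos x\le1-\frac{x^2}2+\frac{|x|^3}{10}. \tag{8}$$
We may take $x\ge0$. For $x\le2$, it follows from $\cos x\le1-x^2/2+x^4/24$. For $x=4+h$ with $h\ge-2$, use $\cos x\le-1+(x-\pi)^2/2$. Subtracting this bound from the right side of (8) and multiplying by ten gives
$$h^2(h+2)-(32-10\pi)h+(40\pi-5\pi^2-76).$$
Here $0<32-10\pi<0.6$ and $40\pi-5\pi^2-76>0.3$. The expression is thus positive for $-2\le h\le0$, and at least $2h^2-0.6h+0.3>0$ for $h\ge0$.

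*One summand.* Let $X,Y$ be independent copies of $X_j$, with characteristic function $f_j$, and let $t>0$. Define
$$V=(X-Y)\int_Y^X|\xi|\,d\xi=\tfrac12(X-Y)(X|X|-Y|Y|).$$
Since $X$ and $Y$ are centered, $\mathrm EV=\beta_j$. Also $V\ge|X-Y|^3/4$, because the integral of $|\xi|$ over an interval of given length is smallest when the interval is centered at zero. So (8) gives
$$|f_j(t)|^2=\mathrm E\cos(t(X-Y))\le1-\sigma_j^2t^2+\tfrac25\beta_jt^3\le e^{-\sigma_j^2t^2+2\beta_jt^3/5}. \tag{9}$$

Next, integration by parts gives
$$t^2\int_Y^X\xi\,e^{\mathrm it(X+Y-\xi)}\,d\xi=\mathrm it\big(Xe^{\mathrm itY}-Ye^{\mathrm itX}\big)-\big(e^{\mathrm itX}-e^{\mathrm itY}\big).$$
Multiply by $X-Y$. The left side then has modulus at most $t^2V$. The right side has expectation $2\mathrm i\sigma_j^2tf_j(t)+2\mathrm if_j'(t)$. Hence
$$|f_j'(t)+\sigma_j^2tf_j(t)|\le\tfrac12\beta_jt^2. \tag{10}$$

*The product.* Put $\rho_j(t)=f_j(t)e^{\sigma_j^2t^2/2}$. Since $\beta_j\ge\sigma_j^3$,
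$$\frac{\sigma_j^2t^2}2-\frac{\beta_jt^3}5\le\max_{z\ge0}\Big(\frac{z^2}2-\frac{z^3}5\Big)=\frac{25}{54}<\log\frac85 .$$
Thus (9) and (10) imply
$$|\rho_j(t)|\le e^{\beta_jt^3/5},\qquad |\rho_j'(t)|\le\tfrac12\beta_jt^2e^{\sigma_j^2t^2/2}\le\tfrac45\beta_jt^2e^{\beta_jt^3/5}.$$
By the product rule, $\rho(t)=\prod_j\rho_j(t)=f(t)e^{t^2/2}$ satisfies $|\rho'(t)|\le\frac45Lt^2e^{Lt^3/5}$. As $\rho(0)=1$, integration gives $|\rho(t)-1|\le\frac43(e^{Lt^3/5}-1)$. □

**PROOF OF LEMMA 4.** The first bound follows from $\cot z\le1/z$ on $(0,\pi/2)$. For the second, put $h=1-x$. The partial fraction expansion of the tangent gives
$$w(x)=\frac2\pi\tan\frac{\pi h}2=\frac8{\pi^2}\sum_{q=1,3,5,\dots}\frac h{q^2-h^2}\le\frac h{1-h^2},$$
because $q^2-h^2\ge q^2(1-h^2)$ and $\sum_q q^{-2}=\pi^2/8$. (This is the upper Becker–Stark inequality [2].) Now $1-h\le e^{-h}$ and $(1-h)/(1+h)\le e^{-2h}$, so
$$x^\ell w(x)\le h(1-h)^{\ell-2}\,\frac{1-h}{1+h}\le he^{-\ell h}\le\frac1{e\ell}.\qquad\square$$

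**PROOF OF THEOREM 1.** Take $T=12/(5L)$ and $\gamma=24/25$, so that
$$\frac{Lt^3}5=\gamma\cdot\frac tT\cdot\frac{t^2}2 .$$
With $b_\ell=\binom{2\ell}\ell4^{-\ell}$, the even moments of the normal distribution give
$$\int_0^\infty\frac{(t^2/2)^\ell}{\ell!}\,e^{-t^2/2}\,dt=\sqrt{\frac\pi2}\;b_\ell .$$
Insert Lemma 3 into Lemma 2 and expand $e^{Lt^3/5}-1$. All terms are nonnegative, so
$$\Delta\le\frac1T\sqrt{\frac\pi2}\left[1+\frac43\sum_{\ell\ge1}b_\ell\gamma^\ell\sup_{0<x<1}x^\ell w(x)\right].$$
By Lemma 4 and $b_1=1/2$, the sum is at most
$$\frac1e\sum_{\ell\ge1}\frac{b_\ell\gamma^\ell}\ell+\frac\gamma2\Big(\frac4{\pi^2}-\frac1e\Big).$$
The binomial series $\sum_{\ell\ge0}b_\ell z^\ell=(1-z)^{-1/2}$ gives
$$\sum_{\ell\ge1}\frac{b_\ell\gamma^\ell}\ell=\int_0^\gamma\frac{(1-z)^{-1/2}-1}z\,dz=2\log\frac2{1+\sqrt{1-\gamma}}=2\log\frac53 .$$
This proves $\Delta\le C_*L$. Rounding the three constants in $C_*$ upward,
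$$C_*<0.5223\left[1+\tfrac43(0.376+0.018)\right]<0.797 .$$
To obtain (2), take $X_j=r_{ji}u_j/\sqrt m$. Then $S=v_i/\sqrt{m/k}$ and $L=\sqrt s\sum_j|u_j|^3/m^{3/2}$. □

### A.3 Asymptotic Distributions

**PROOF OF COROLLARY 1.** Choose $\epsilon_D\to0$ slowly enough that $\lambda=\lambda_D(\epsilon_D)\to0$. Write $S=\sum_jr_{ji}u_j/\sqrt m=S'+S''$, where $S''$ collects the terms with $su_j^2>\epsilon_D^2m$. Then $\mathrm E(S''^2)=\lambda\to0$.

The summands of $S'$ are bounded by $\epsilon_D$ and have total variance $1-\lambda$. Theorem 1 therefore applies to $S'/\sqrt{1-\lambda}$ with $L\le\epsilon_D/\sqrt{1-\lambda}\to0$. Slutsky's theorem gives $S\Rightarrow N(0,1)$. The $k$ coordinates of $v$ are independent, so the chi-squared limit follows by continuous mapping.

For i.i.d. data, the strong law gives $m/D\to\mathrm Eu_j^2$, and hence $m/s\to\infty$. Applying the strong law again, almost surely, for all $\epsilon>0$ and all positive integers $M$,
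$$\limsup_D\lambda_D(\epsilon)\le\frac{\mathrm E(u_j^2;\,|u_j|>M)}{\mathrm Eu_j^2}.$$
Letting $M\to\infty$ proves (3). □

**PROOF OF COROLLARY 2.** Almost surely, $k\Sigma/D\to\Gamma$ and the strong law holds for $\|U_j\|^2\mathbf 1\{\|U_j\|>M\}$ for every positive integer $M$. Fix such a data sequence.

For any unit vector $c\in\mathbb R^2$, consider the data point with coordinates $c^{\mathrm T}U_j$. As above, it satisfies
$$\limsup_D\lambda_D(\epsilon)\le\frac{\mathrm E(\|U_j\|^2;\,\|U_j\|>M)}{c^{\mathrm T}\Gamma c}$$
for every $M$, and hence satisfies (3). Corollary 1 and the Cramér–Wold device give
$$\sqrt{k/D}\,(v_{1,i},v_{2,i})^{\mathrm T}\Rightarrow N(0,\Gamma).$$
Multiplying by $(k\Sigma/D)^{-1/2}\to\Gamma^{-1/2}$ proves the first assertion.

The law $N(0,\Gamma)$ puts no mass on the axes, so the probability of equal signs converges to its value under that law. Represent the law as $(g_1^{\mathrm T}G,\,g_2^{\mathrm T}G)$, where $G\sim N(0,I_2)$ and the vectors $g_1,g_2$ have Gram matrix $\Gamma$, hence angle $\theta$. The signs differ when $G$ lies in one of two sectors of angle $\theta$. By rotation invariance, this has probability $\theta/\pi$. □

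If $\Gamma$ is singular with positive diagonal, the two data points are proportional and $\Sigma^{-1/2}$ is undefined. The assertion about signs still holds, with $\theta\in\{0,\pi\}$, because Corollary 1 gives $\Pr(v_{1,i}=0)\to0$.
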